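\documentclass[prl,aps,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,times}
\newcommand{\tr}{{\rm tr}}

\begin{document}

\title{Quantum support vector machine by fermionic matrix inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A least-squares support vector machine labels new data by inverting a regularized matrix built from the training examples. We show that a quantum computer can do this from a stream of single copies of the examples, using a number of copies that is optimal up to logarithms. For condition parameter $\kappa$ and accuracy $\epsilon$, $\tilde O(\kappa^2/\epsilon^2)$ copies suffice, whatever the size, dimension and rank of the training set. The same copies serve a whole batch of queries, while density matrix exponentiation uses $\tilde O(\kappa^3/\epsilon^2)$ copies for each one. The main tool is a dissipative process that stores copies of an unknown density matrix as fermions. It converges exponentially fast to a state whose one-particle matrix contains the regularized inverse.
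\end{abstract}

\maketitle

Supervised learning infers a classification rule from labeled examples. The support vector machine (SVM) takes this rule to be a hyperplane \cite{Cortes}, which in the least-squares version solves a linear system \cite{Suykens}. Rebentrost, Mohseni, and Lloyd \cite{RML} solved this system with oracles that return the $M$ training vectors as $N$-dimensional quantum states. They combine density matrix exponentiation \cite{LMR} with quantum matrix inversion \cite{HHL} and discard the eigenvalues below $1/\kappa_{\rm eff}$. One trained state takes time $O(\kappa_{\rm eff}^3\epsilon^{-3}\log MN)$, and every query consumes new trained states. Most later work assumes stronger access to the data. Singular value transformation \cite{GSLW,CMP} runs the oracles backwards. Quantum-inspired algorithms \cite{Ding,Chia,Bakshi}, whose cost was bounded from below in \cite{Quartic}, read individual entries, and the streaming algorithm of \cite{Zhao} reads classical samples. When states are only returned, exponentiating a density matrix for a time $t$ needs $\Theta(t^2/\epsilon)$ copies \cite{Kimmel}. For expectation values the factor $1/\epsilon$ can be made logarithmic, but the factor $t^2$ remains \cite{Wada}. Dimension reduction followed by tomography \cite{Lowe} has a cost that grows with the exact rank of the data.

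In this paper, we invert a density matrix $\rho$ without exponentiating it. A matrix element of $\lambda(\rho+\lambda)^{-1}$ is obtained to accuracy $\eta$ from $\tilde O((d+\eta^{-2})/\lambda)$ copies, where $d\le1/\lambda$ is an effective rank. Exponentiation takes $\tilde O(\eta^{-2}/\lambda^2)$. This settles, up to logarithms, the oracle complexity of the least-squares SVM with the state-returning oracles of \cite{RML}. No eigenvalue is discarded, the offset is treated exactly, no example has to be seen twice, and one training stage serves many queries. Our process extends the growth of a single antisymmetric state from a stream of copies, studied in \cite{Watts}, to many registers with particle loss. Its target state is suggested by the relation between ridge regression and determinantal point processes \cite{DPP}. Its analysis uses an entropy inequality of Carlen and Maas \cite{Carlen}.

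\emph{Support vector machine.$-$}
The data are $M$ pairs $(\vec x_j,y_j)$ with $\vec x_j\in\mathbb R^N$ and $y_j=\pm1$. The kernel matrix is $K_{jk}=\vec x_j\cdot\vec x_k$. The least-squares SVM minimizes $|\vec w|^2+\gamma\sum_j(y_j-\vec w\cdot\vec x_j-b)^2$. Its solution is $\vec w=\sum_j\alpha_j\vec x_j$, where
\begin{equation}\label{eqSystem}
b\vec1+(K+\gamma^{-1})\vec\alpha=\vec y,\qquad \vec1\cdot\vec\alpha=0 .
\end{equation}
A query $\vec x$ is labeled by the sign of the decision value $f(\vec x)=\vec w\cdot\vec x+b$. Our bounds involve two known numbers,
\begin{equation}
\kappa=\gamma\,\tr K,\qquad d\ge\log\det(1+\gamma K),
\end{equation}
and we assume $4\le d\le\kappa$. The choice $d=\kappa$ is always allowed. If $K$ is within trace norm $O(1/\gamma)$ of a matrix of constant rank, one can take $d=O(\log\kappa)$.

Choose units with $\tr K=M$, so that $1/\kappa$ is the weight of $|\vec w|^2$ relative to the mean squared error. Let $\bar x$ and $\bar y$ be the means of the data, $\Sigma$ the covariance matrix of the $\vec x_j$, $\vec\mu$ their covariance with the labels, and $v\le1$ the variance of the labels. Minimizing first over $b$ gives
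\begin{equation}\label{eqPrimal}
\vec w=(\Sigma+\kappa^{-1})^{-1}\vec\mu,\qquad f(\vec x)=\bar y+\vec w\cdot(\vec x-\bar x).
\end{equation}
The minimum of the objective, divided by $\gamma M$, is $v-\vec\mu\cdot\vec w$. This number therefore lies in $[0,1]$.

\emph{Quantum machine learning from single copies.$-$}
Identify $\vec x$ with the unnormalized vector $\sum_{k=1}^Nx_k|k\rangle$. A \emph{training sample} is a label $y_j$ together with one copy of
\begin{equation}\label{eqSample}
(|0\rangle+\vec x_j)/\sqrt{1+|\vec x_j|^2}.
\end{equation}
For each sample, $j$ is drawn independently with probability $(1+|\vec x_j|^2)/2M$ and is not revealed. Queries have unit length, and a \emph{query sample} is a copy of $(|0\rangle+\vec x)/\sqrt2$.

The oracles of \cite{RML} supply these samples. An oracle that returns states is the isometry $|j\rangle\mapsto|j\rangle\otimes\vec x_j/|\vec x_j|$, with an idle index $j=0$ that returns $|0\rangle$. Calling it on a superposition of $0$ and a known $j$, and then erasing the index, gives Eq.~(\ref{eqSample}). For unit vectors $j$ is uniform. In general its distribution is an equal mixture of the uniform one and the diagonal of the state $K/\tr K$ prepared in \cite{RML}.

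Our main result is the following. Let $0<\epsilon\le\sqrt{\kappa/d}$, which includes every $\epsilon\le1$. The notation $\tilde O$ hides logarithms of $\kappa$, $1/\epsilon$ and the number $L$ of queries, but not of $M$ or $N$.

(i) \emph{From $\tilde O(\kappa^2/\epsilon^2)$ training samples in total, and $\tilde O(\kappa/\epsilon^2+L)$ samples of each query, all $L$ decision values can be found to within $\epsilon$ with probability at least $2/3$. The number of gates is polynomial in $\kappa$, $1/\epsilon$, $L$ and $\log N$.}

(ii) \emph{For $L=1$, this can be done in one pass over the samples, with $\tilde O(d^2\log N)$ qubits and in time}
\begin{equation}\label{eqTime}
\tilde O(\sqrt d\,\kappa^2\epsilon^{-2}\log N).
\end{equation}

(iii) \emph{Finding the sign of one decision value with $|f|\ge\epsilon$ requires $\Omega(\kappa^2/\epsilon^2)$ calls to an oracle that returns training states, and $\Omega(\kappa/\epsilon^2)$ calls to one that returns the query. This holds for adaptive calls in superposition and for kernels of rank two. It also holds for unitary oracles with inverses, if each call is erased with a constant probability.}

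In Eq.~(\ref{eqTime}) a swap with a quantum address has logarithmic cost, as the quantum RAM does in \cite{RML}. Here only the working memory is addressed. Compiling these swaps into two-qubit gates multiplies the count by $\tilde O(d^2)$. For $d=O(\log\kappa)$ the gate count thus meets the bound (iii) up to logarithms.

The parameters of \cite{RML} differ from ours. For $M>N+1$, the matrix of Eq.~(\ref{eqSystem}) divided by its trace has the eigenvalue $1/(\kappa+M)$, so retaining the whole spectrum requires $\kappa_{\rm eff}>\kappa$. Also, the accuracy in \cite{RML} refers to a normalized overlap and not to $f$. For a comparison on the same task, one can evaluate Eq.~(\ref{eqDecision}) below by Hadamard tests with the exponentiation method of \cite{Wada}. This takes $O(\kappa/\epsilon^2)$ trials of $\tilde O(\kappa^2)$ copies each, or $\tilde O(\kappa^3/\epsilon^2)$ copies per query. It is the best rank-independent bound that we can derive from earlier work in this model. Given noiseless inverse oracles, singular value transformation and amplitude estimation need only $\tilde O(\kappa/\epsilon)$ calls per query. We do not improve that bound, and by (iii) it cannot be reached without such oracles.

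\emph{Fermionic matrix inversion.$-$}
Let $\rho=\sum_ip_i|i\rangle\langle i|$ be an unknown density matrix, written in its eigenbasis. We call the system that holds one copy a \emph{cell}. Fix $0<\lambda\le1$ and a number $d_\rho\ge\max\{1,\log\det(1+\rho/\lambda)\}$. A \emph{register} consists of a classical counter $k$ and $k$ cells in an antisymmetric state. We wish to bring registers into the Fermi-Dirac state
\begin{equation}
\Gamma=\frac{1}{\det(1+\rho/\lambda)}\bigoplus_{k\ge0}(\rho/\lambda)^{\otimes k}\big|_{\rm antisym}.
\end{equation}
In this state the modes $i$ are occupied independently, with probabilities $p_i/(p_i+\lambda)$. Its one-particle matrix is therefore
\begin{equation}
G=\rho(\rho+\lambda)^{-1}=1-\lambda(\rho+\lambda)^{-1}.
\end{equation}

A \emph{memory} consists of $r$ registers with counters $k_1,\dots,k_r$. Given one extra cell, let $J_a$ be the sum of its swaps with the cells of register $a$, and put $J=\sum_aJ_a$. Averaging $J_a$ over a register in the state $\Gamma$ leaves the operator $G$ on the extra cell. The operator $(1-J_a)/(k_a+1)$ projects onto the states that are antisymmetric in all $k_a+1$ cells. Hence $W_a=(1-J_a)/\sqrt{k_a+1}$ satisfies
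\begin{equation}\label{eqW}
W_a(\xi\otimes|i\rangle)=c_{ai}^\dagger\xi,\qquad \sum_aW_a^2=r-J,
\end{equation}
where $c_{ai}^\dagger$ creates a fermion in mode $i$ of register $a$.

A single register accepts a new cell with probability at most $1/(k_a+1)$. We avoid this waste by offering the cell to all registers at once. Schur-Weyl duality decomposes the space of a set of cells according to Young diagrams. Say that a state has \emph{height} at most $r$ if it is supported on diagrams with at most $r$ rows. The operator $J$ is a Jucys-Murphy element. It commutes with the permutations of the memory, and its eigenvalues are the contents (column minus row) of boxes that can be added to the diagram of the memory \cite{OV}. Together with Eq.~(\ref{eqW}), this shows that a memory of height at most $r$ obeys
\begin{equation}\label{eqJ}
-r\le J\le r,\qquad k_a\le r.
\end{equation}
Put $R=8r$ and $A=(r-J)/R$. On such a memory $0\le A\le1/4$, so the operators
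\begin{equation}\label{eqFeed}
W_1/\sqrt R,\ \dots,\ W_r/\sqrt R,\ \sqrt{1-A}
\end{equation}
form a measurement.

The algorithm starts with an empty memory and runs two kinds of events, timed by classical Poisson clocks, until a time $T$. A \emph{feed} occurs at rate $R$. It takes a new copy of $\rho$ and performs the measurement (\ref{eqFeed}). On outcome $a$ the new cell joins register $a$, and on the last outcome it is discarded. A \emph{loss} occurs in register $a$ at rate $\lambda k_a$ and discards its last cell.

Let $\Omega$ be the state $\Gamma^{\otimes r}$ conditioned on height at most $r$. The error analysis below proves the following conversion result. \emph{Let $0<\delta\le1/3$, and suppose that}
\begin{equation}\label{eqParameters}
\ell=\log\frac{r}{\lambda\delta},\qquad r\ge250\,d_\rho\ell,\qquad T=\frac{2\ell}{\lambda}.
\end{equation}
\emph{Then the algorithm needs at most $32r\ell/\lambda$ copies of $\rho$, and $O(\sqrt r\,\ell)$ addressed swaps per copy. Its output and $\Gamma^{\otimes r}$ are both within trace distance $O(\delta)$ of $\Omega$.} Each register thus costs $O(\ell/\lambda)$ copies, which is linear in the condition number and logarithmic in the error.

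\emph{Quantum least-squares support vector machine.$-$}
We now choose $\rho$ so that one column of $G$ is the normal vector $\vec w$. Add a basis state $|*\rangle$ to each cell. Given a training sample, rotate $|0\rangle$ into $\sqrt{1-1/\kappa}\,|0\rangle+y_j\kappa^{-1/2}|*\rangle$ and forget the label. The resulting density matrix is the uniform average over $j$ of the outer products of the vectors
\begin{equation}
\big(\sqrt{1-1/\kappa}\,|0\rangle+\vec z_j\big)/\sqrt2,\qquad \vec z_j=y_j\kappa^{-1/2}|*\rangle+\vec x_j.
\end{equation}

The offset is removed by taking differences. Apply to two such cells the partial isometry
\[
|k\rangle|0\rangle\mapsto|k\rangle/\sqrt2,\qquad|0\rangle|k\rangle\mapsto-|k\rangle/\sqrt2\qquad(k\ne0),
\]
and output $|0\rangle$ if it fails. This takes $O(\log N)$ gates: test that exactly one cell is nonzero, move it to the first position, and measure the qubit that records its position in the Hadamard basis. On success the vector is $\sqrt{(1-1/\kappa)/8}\,(\vec z_j-\vec z_{j'})$. With $Z$ the covariance matrix of the $\vec z_j$ and $\nu=(1-1/\kappa)/4$, two samples therefore give one copy of
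\begin{equation}
\rho=\nu Z+(1-\nu\,\tr Z)|0\rangle\langle0|.
\end{equation}

Take $\lambda=\nu/\kappa\ge1/6\kappa$. On the complement of $|0\rangle$,
\begin{equation}
(1-G)^{-1}=1+\kappa Z=
\begin{pmatrix}1+v&\sqrt\kappa\,\vec\mu^{\,T}\\ \sqrt\kappa\,\vec\mu&1+\kappa\Sigma\end{pmatrix}.
\end{equation}
By Eq.~(\ref{eqPrimal}), this matrix maps $|*\rangle-\vec w/\sqrt\kappa$ to $(1+v-\vec\mu\cdot\vec w)|*\rangle$. It follows that
\begin{equation}\label{eqDecision}
f(\vec x)=\bar y+\sqrt\kappa\,\frac{(\vec x-\bar x)^TG|*\rangle}{1-\langle*|G|*\rangle},
\end{equation}
and that the denominator lies in $[1/2,1]$.

To bound the effective rank, note that $\det(1+\kappa Z)\le2\det(1+\kappa\Sigma)\le2\det(1+\gamma K)$. The mode $|0\rangle$ contributes a factor of at most $1+6\kappa$ to $\det(1+\rho/\lambda)$. Since $d\ge\log(1+\kappa)$ and $d\ge4$, we may take $d_\rho=3d$. Training consists of preparing memories for this $\rho$. The same method also prepares the state of the dual coefficients $\vec\alpha$, see Appendix D.

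\emph{Classification.$-$}
The matrix elements in Eq.~(\ref{eqDecision}) are obtained from numbers of the form $\theta=\tr\,\sigma G$, where $\sigma$ is a \emph{probe} state. The denominator uses the probe $|*\rangle$. Relabeling $|0\rangle$ as $\pm|*\rangle$ in a query sample gives the pure probes $(\pm|*\rangle+\vec x)/\sqrt2$, whose values of $\theta$ differ by $2\vec x^TG|*\rangle$. The same relabeling of a training sample gives two mixed probes, whose values differ by $2\bar x^TG|*\rangle$. Finally, a training sample is found in $|0\rangle$ with probability $1/2$, and its label then has mean $\bar y$. The numerator in Eq.~(\ref{eqDecision}) is at most $2$ in magnitude. It is therefore enough to estimate $\bar y$ and the five values of $\theta$ to accuracy
\begin{equation}
\eta=c\,\epsilon/\sqrt\kappa,
\end{equation}
for a small constant $c$.

Take a memory in the state $\Omega$ and $q\ge r$ copies of $\sigma$. Let $J^{(u)}$ be the operator $J$ for the $u$th copy. As in overlap estimation \cite{BOW}, we use the sum of swaps
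\begin{equation}
Y=\frac1{rq}\sum_{u=1}^qJ^{(u)},\qquad -1\le Y\le1.
\end{equation}
Averaging $J^{(u)}$ over its probe gives $E(\sigma)$, the sum of the operators $\sigma$ acting on the individual memory cells. By the exclusion principle each register contributes to $E(\sigma)$ a term between $0$ and $1$. In the state $\Gamma^{\otimes r}$ these terms are independent with mean $\theta$, so $E(\sigma)/r$ has variance at most $1/4r$. The height projector commutes with $\Gamma^{\otimes r}$, so $\Omega\le2\Gamma^{\otimes r}$ for small $\delta$. Now expand $(Y-\theta)^2$ as a sum over pairs $u,u'$. A pair with $u\ne u'$ has expectation $\langle(E(\sigma)/r-\theta)^2\rangle\le1/2r$, and a pair with $u=u'$ is at most $4$ by Eq.~(\ref{eqJ}). Thus
\begin{equation}\label{eqVariance}
|\langle Y\rangle-\theta|=O(\delta),\qquad\langle(Y-\theta)^2\rangle\le\frac1{2r}+\frac4q.
\end{equation}

To read $Y$, take $q=r$ and perform $r$ Hadamard tests of the imaginary part of the unitary $\sqrt{1-Y^2/4}+iY/2$, all on the same state. Their Kraus operators are functions of $Y$. In each eigenspace the outcomes are independent signs with mean $Y/2$. Twice their average therefore has mean $\langle Y\rangle$, and adds at most $4/r$ to the mean squared error. Averaging over $O(1+1/r\eta^2)$ independent memories gives $\theta$ to accuracy $\eta$ with probability $0.99$, if $\delta$ is a small multiple of $\eta^2$. With the smallest $r$ allowed by Eq.~(\ref{eqParameters}), the number of copies of $\rho$ is
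\begin{equation}\label{eqCopies}
O\big((r+\eta^{-2})\ell/\lambda\big)=\tilde O\big((d_\rho+\eta^{-2})/\lambda\big).
\end{equation}

The operators $Y$ of different queries do not commute. Nevertheless, one memory can be read with $2L$ pure probes at once. Appendix C gives a joint measurement that uses $q=r+2L$ copies of each probe and adds at most $14/r$ to each mean squared error in Eq.~(\ref{eqVariance}).

\emph{Convergence and error analysis.$-$}
We now prove the conversion result. All cells stay in the support of $\rho$, so we may assume $p_i>0$. All states are block diagonal in the counters. We may therefore give the $c_{ai}$ Jordan-Wigner signs, which make different registers anticommute and have no effect on these states. Write $\mathcal D[V]X=VXV^\dagger-\frac12\{V^\dagger V,X\}$.

First we find the generator of the process. Put $C=1-\sqrt{1-\min(A,1)}$, which is defined at every height. At height at most $r$ we have $2C-C^2=A$, and hence
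\[
\sqrt{1-A}\,X\sqrt{1-A}-X=-\tfrac12\{A,X\}+\mathcal D[C]X.
\]
Apply this to $X=\tau\otimes\rho$, where $\tau$ is the state of the memory, and use Eq.~(\ref{eqW}). For the losses, $k_a$ times the trace over the last cell is the map $\tau\mapsto\sum_ic_{ai}\tau c_{ai}^\dagger$. On states of height at most $r$ the generator is therefore $\mathcal L=\mathcal L_0+\mathcal L_1$, with
\begin{align}
\mathcal L_0&=\sum_{a,i}\big(p_i\mathcal D[c_{ai}^\dagger]+\lambda\mathcal D[c_{ai}]\big),\\
\mathcal L_1\tau&=R\,\tr_{\rm cell}\,\mathcal D[C](\tau\otimes\rho).
\end{align}
Both expressions define Lindblad generators at every height. The first fills and empties each mode independently, and it fixes $\Gamma^{\otimes r}$. The second is the back-action of the rejected copies. It need not be small, but it also fixes $\Gamma^{\otimes r}$. Indeed, for given counters, $\Gamma^{\otimes r}\otimes\rho$ is proportional to a tensor power of $\rho$ times the antisymmetrizers of the registers. It thus commutes with $J$ and with the Hermitian operator $C$, so $\mathcal D[C]$ annihilates it.

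Consider the relative entropy $D(\tau\|\Gamma^{\otimes r})$. Its time derivative is linear in the generator. The contribution of $\mathcal L_1$ is nonpositive by the data processing inequality. The contribution of $\mathcal L_0$ is at most $-\lambda D$ for full-rank $\tau$, see Appendix A. So $D$ decays at least as fast as $e^{-\lambda t}$ under $\mathcal L$, and continuity extends this to all initial states. The empty memory $\tau_0$ has $D=r\log\det(1+\rho/\lambda)\le r^2$. Hence
\begin{equation}\label{eqMix}
D\big(e^{T\mathcal L}\tau_0\,\|\,\Gamma^{\otimes r}\big)\le r^2e^{-2\ell}\le\delta^2,
\end{equation}
and the trace distance is at most $\delta$ by Pinsker's inequality.

Next we control the height. Define an auxiliary process, with generator $\mathcal L'$ and states $\tau'_t$, in which a feed first tests whether the height is at most $r$. It performs (\ref{eqFeed}) if so, and discards the copy otherwise. Imagine that all $n$ copies used up to time $T$ are present from the start and that discarded cells are set aside. Given the classical record, every Kraus operator is a linear combination of permutations of the $n$ cells. The distribution of their joint Young diagram therefore never changes. By the branching rule, the height of the memory is at most the height of this diagram.

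The diagram of $\rho^{\otimes n}$ is distributed as the Robinson-Schensted-Knuth shape of $n$ letters drawn independently from $(p_i)$. Its height is the length of their longest strictly decreasing subsequence \cite{OW}. The letters at $s$ given positions decrease with probability $e_s$, the $s$th elementary symmetric polynomial of the $p_i$. For $s=r+1$ and $u=s/\lambda d_\rho\ge1/\lambda$, concavity of the logarithm gives $\log\det(1+u\rho)\le u\lambda d_\rho=s$. Thus
\[
e_s\le u^{-s}\det(1+u\rho)\le(e\lambda d_\rho/s)^s.
\]
The number $n$ is Poisson with mean $RT=16r\ell/\lambda$. By a union bound, the probability that $\tau'_t$ has height above $r$ is at most
\begin{equation}\label{eqHeight}
\frac{(RT)^s}{s!}\,e_s\le\left(\frac{16e^2d_\rho\ell}{r}\right)^s\le2^{-r}
\end{equation}
for every $t\le T$.

By the gentle measurement lemma, $\tau'_t$ is within $O(2^{-r/2})$ of its projection onto height at most $r$. On that projection $\mathcal L$ and $\mathcal L'$ agree. In general their difference has norm $O(R)$, because the loss terms cancel. The identity
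\[
e^{T\mathcal L}\tau_0-\tau'_T=\int_0^Te^{(T-t)\mathcal L}(\mathcal L-\mathcal L')\tau'_t\,dt
\]
bounds the distance between the two evolutions by $O(RT\,2^{-r/2})=O(\delta)$. Appendix B implements a feed at height at most $r$ to error $\delta/RT$, with $O(\sqrt r\,\ell)$ addressed swaps. The same identity, with the generator of that circuit in place of $\mathcal L$, shows that the actual output is also within $O(\delta)$ of $\tau'_T$. We stop if $n>2RT$, which has probability at most $e^{-RT/3}\le\delta$. So the output, $\tau'_T$ and $\Gamma^{\otimes r}$ are all within $O(\delta)$ of each other. By Eq.~(\ref{eqHeight}), $\Gamma^{\otimes r}$ then has height above $r$ with probability $O(\delta)$, and is within $O(\delta)$ of $\Omega$. This proves the conversion result.

It remains to add up the costs. We have $1/\lambda=O(\kappa)$ and $d\le\kappa/\epsilon^2=O(\eta^{-2})$. For one query, Eq.~(\ref{eqCopies}) gives $\tilde O(\kappa^2/\epsilon^2)$ training samples, and the probes use $O(r+\eta^{-2})=\tilde O(\kappa/\epsilon^2)$ samples. Each memory has $O(r^2)=\tilde O(d^2)$ cells and is read before the next is prepared. Its preparation takes $\tilde O(\kappa r^{3/2})$ addressed swaps, which dominates the $\tilde O(r^2)$ of its readout (Appendix B). This proves (ii).

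For $L$ queries, estimate $\bar y$ and the three query-independent probes as before. For the other $2L$ probes use one memory with $r=\tilde O(\eta^{-2})$, taken large enough that the joint measurement finds each $\theta$ to accuracy $\eta$ with probability $0.9$. Repeat $O(\log2L)$ times and take medians. This proves (i).

\emph{Lower bounds.$-$}
Let $\sin\phi=2\epsilon/\sqrt\kappa$ and $\vec n_\pm=(0,\cos\phi,\pm\sin\phi)$. Take equally many labels of each sign, and consider the two training sets
\begin{equation}
\vec x_j^{\,\pm}=\sqrt{1-1/\kappa}\,(1,0,0)+y_j\kappa^{-1/2}\,\vec n_\pm .
\end{equation}
Equation (\ref{eqPrimal}) gives $\vec w=\sqrt\kappa\,\vec n_\pm/2$ and $b=0$. The query $(0,0,1)$ thus has $f=\pm\epsilon$, while $\vec x_j^{\,+}\cdot\vec x_j^{\,-}=1-8\epsilon^2/\kappa^2$.

Purify the algorithm and follow the inner product of its states in the two cases. A call to the isometry $V_\pm$ changes it by at most $\|V_+^\dagger V_--1\|=8\epsilon^2/\kappa^2$, and other steps preserve it. Success with probability $2/3$ requires its magnitude to fall from $1$ to at most $2\sqrt2/3$. This takes $\Omega(\kappa^2/\epsilon^2)$ calls. For the query bound, build a known training set from $\vec n=(0,0,1)$ and use the queries $\vec n_\pm$. They have $f=\pm\epsilon$ and overlap $1-8\epsilon^2/\kappa$.

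For unitary oracles we use an argument from noisy metrology \cite{DM}. Suppose that with probability $p$ the registers passed to a call are lost and a flag is raised. Let the two preparation unitaries differ by the plane rotation from $\vec x_j^{\,+}$ to $\vec x_j^{\,-}$. The calls $O_\pm$, including any control over the index and the direction, then satisfy $O_+^\dagger O_-=e^{iH}$ with $\|H\|=O(\epsilon/\kappa)$. A unitary on the lost registers does not change the channel. We may therefore choose dilations with
\[
V_+^\dagger V_-=(1-p)e^{iH}+p\,e^{-iH(1-p)/p}.
\]
The terms linear in $H$ cancel, so $\|V_+^\dagger V_--1\|\le\|H\|^2/2p$, and $\Omega(p\kappa^2/\epsilon^2)$ calls are needed. The query oracle is treated in the same way. This proves (iii). Our algorithm tolerates these losses by repeating the erased calls.

\emph{Nonlinear support vector machines.$-$}
The analysis uses only the inner products of the data. It applies to any real feature map for which the samples (\ref{eqSample}) and the query samples can be prepared. For unit vectors and the kernel $(\vec x\cdot\vec x')^m$ considered in \cite{RML}, $m$ oracle calls give $(|0\rangle^{\otimes m}+\vec x_j^{\otimes m})/\sqrt2$. Training thus takes $\tilde O(m\kappa^2/\epsilon^2)$ calls, with cells of $O(m\log N)$ qubits. Such a kernel can have a much larger rank than the data, but the bound on the number of calls does not depend on the rank.

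\emph{Conclusion.$-$}
We have determined, up to logarithms, how many returned training states a quantum least-squares SVM needs. The optimum is reached with single copies of random examples, so the training set may be replaced by a distribution from which no example is drawn twice. The trained memory does not depend on the queries and can be read with a whole batch of them. The run time for one query exceeds the lower bound by a factor $\sqrt d$, apart from logarithms, and we do not know whether this factor can be removed. Since the conversion of $\rho$ into $\Gamma$ holds for every density matrix, it is also available to other algorithms that need a regularized inverse of a quantum state.

\section{Appendix A: Decay of the relative entropy}

We prove the inequality used for $\mathcal L_0$ by the intertwining method of Carlen and Maas \cite{Carlen}. Write $j=(a,i)$ and $p_j=p_i$. Let $\tau$ be a full-rank state that is even, meaning that it commutes with the fermion parity $\Pi$. Define
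\[
I(\tau)=-\tr\big[(\mathcal L_0\tau)(\log\tau-\log\Gamma^{\otimes r})\big].
\]
The claim is that $I(\tau)\ge\lambda D(\tau\|\Gamma^{\otimes r})$.

Up to a constant, $\log\Gamma^{\otimes r}=\sum_j\log(p_j/\lambda)c_j^\dagger c_j$. In an eigenbasis of $\tau$, with eigenvalues $\tau_u$, we find
\begin{align}
I(\tau)&=\sum_{j,u,v}|\langle u|c_j|v\rangle|^2(\lambda\tau_v-p_j\tau_u)\log\frac{\lambda\tau_v}{p_j\tau_u}\nonumber\\
&=\sum_j\int_0^\infty\!\tr\Big[X_j^\dagger\frac1{p_j\tau+s}X_j\frac1{\lambda\tau+s}\Big]ds,\label{eqMetric}
\end{align}
where $X_j=X_j(\tau)=\lambda c_j\tau-p_j\tau c_j$. The Kubo-Mori metric $\int_0^\infty\tr[X^\dagger(B+s)^{-1}X(B+s)^{-1}]ds$ does not increase when one channel is applied to both $X$ and $B>0$ \cite{Petz}. Take $B=p_j\tau\oplus\lambda\tau$ and place $X_j$ and its adjoint in the off-diagonal blocks. It follows that no term of Eq.~(\ref{eqMetric}) increases when one channel is applied to both $X_j$ and $\tau$.

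Let $\tilde{\mathcal L}$ be the Lindblad generator obtained from $\mathcal L_0$ by replacing each $c_j$ with $c_j\Pi$. It equals $\mathcal L_0$ on even operators. On odd operators $X$, the terms $c_jXc_j^\dagger$ and $c_j^\dagger Xc_j$ change sign. We claim that
\begin{equation}\label{eqIntertwine}
X_j(\mathcal L_0\tau)=\tilde{\mathcal L}X_j(\tau)-\tfrac12(\lambda+p_j)X_j(\tau).
\end{equation}
The modes other than $j$ contribute equally to $X_j(\mathcal L_0\tau)$ and $\tilde{\mathcal L}X_j(\tau)$, by anticommutation. For mode $j$, drop the index and put $n=c^\dagger c$, $\bar n=cc^\dagger$, $Q=p\bar n+\lambda n$ and $U=\frac12(\lambda c\tau Q-pQ\tau c)$. The two contributions are, respectively,
\begin{align*}
&\lambda p(\bar n\tau c-c\tau n)-\tfrac12(\lambda^2c\tau-p^2\tau c)-U,\\
&\lambda p(c\tau\bar n-n\tau c)-\tfrac12\lambda p(c\tau-\tau c)-U.
\end{align*}
Their difference is $-\frac12(\lambda+p)(\lambda c\tau-p\tau c)$, which proves Eq.~(\ref{eqIntertwine}).

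For $\tau_t=e^{t\mathcal L_0}\tau=e^{t\tilde{\mathcal L}}\tau$ we obtain
\[
X_j(\tau_t)=e^{-(\lambda+p_j)t/2}\,e^{t\tilde{\mathcal L}}X_j(\tau).
\]
Monotonicity now gives $I(\tau_t)\le e^{-\lambda t}I(\tau)$. Any limit point $\tau_\infty$ satisfies $X_j(\tau_\infty)=0$ for all $j$, and so does $\Gamma^{\otimes r}$. Hence $\tau_\infty(\Gamma^{\otimes r})^{-1}$ commutes with every $c_j$ and $c_j^\dagger$, which forces $\tau_\infty=\Gamma^{\otimes r}$. Therefore
\[
D(\tau\|\Gamma^{\otimes r})=\int_0^\infty I(\tau_t)\,dt\le I(\tau)/\lambda.
\]

\section{Appendix B: Circuits for feeding and readout}

We use one consequence of singular value transformation. Let $h$ be Hermitian, and suppose that a circuit block-encodes $h/\alpha$ with $\alpha\ge1$. Then the unitary
\[
V(h)=\sqrt{1-h^2}+ih,
\]
or its controlled version, can be applied on the spectral subspace $|h|\le1/2$ to error $\delta'$, with $O(\alpha\log(1/\delta'))$ uses of that circuit and its inverse. Indeed, the Taylor coefficients of $V$ are absolutely summable, so Corollary 66 of \cite{GSLW} gives a bounded polynomial approximation of this degree. Theorem 56 there block-encodes a constant multiple of it, and oblivious amplitude amplification removes the constant. In our applications the circuit only permutes stored cells, so its inverse involves no data oracle.

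For a feed, discard the copy if some counter exceeds $r$. Otherwise attach a flag with states $0,1,\dots,r$ and take
\[
h=\frac1{\sqrt R}\sum_{a=1}^r\big(|a\rangle\langle0|+|0\rangle\langle a|\big)\otimes W_a.
\]
The operator $W_a/\sqrt{k_a+1}$ is an average of $k_a+1$ unitaries, namely the identity and the negatives of $k_a$ swaps. It is block-encoded with one addressed swap. Prepare a uniform superposition over $a$, look up $k_a$, and damp the amplitude by $\sqrt{(k_a+1)/(r+1)}$. This block-encodes $\sum_a|a\rangle\langle0|\otimes W_a/\sqrt{r(r+1)}$. Adding the adjoint gives $h$ with $\alpha=O(\sqrt r)$.

On flag $0$ we have $h^2=A$, which is at most $1/4$ if the memory has height at most $r$. For such an input $\xi$,
\[
V(h)|0\rangle\xi=|0\rangle\sqrt{1-A}\,\xi+\frac i{\sqrt R}\sum_a|a\rangle W_a\xi .
\]
Measuring the flag performs the measurement (\ref{eqFeed}).

For the readout take $h=Y/2$. The operator $rqY$ is a sum of at most $r^2q$ swaps, so $\alpha=O(r)$. The $r$ Hadamard tests take $\tilde O(r^2)$ addressed swaps in total. Each addressed swap selects among $O(r^2)$ cells, and can be compiled into $\tilde O(r^2\log N)$ two-qubit gates.

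\section{Appendix C: Joint readout of many queries}

Take a memory in the state $\Omega$ and condition on its counters. It has $P\le r^2$ cells. Add $2L$ groups of $q=r+2L$ cells, each group holding copies of one pure probe. Each group is symmetric, so by the Pieri rule the state of all the cells has height at most $q$.

The first step is the dimension reduction of \cite{Lowe}. Apply the Schur transform to all cells and measure the diagram. Keep the factor on which the permutations act. Replace the other factor by a state of the $U(q)$ representation with the same diagram, and undo the Schur transform with cells of dimension $q$. This preserves the expectation of every linear combination of permutations. In particular it preserves the moments of each $Y$, the symmetry of each group, the antisymmetry of each register, and the bound on the height of the memory. Equation (\ref{eqJ}) continues to hold.

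The second step measures the memory and each group separately. It is a heterodyne version of the estimator of \cite{PSTW}. Consider a set of cells of height at most $s$. The purification channel of \cite{TWZ,PSTW} keeps the $U(q)$ factor of each diagram and embeds it in a symmetric power of $\mathbb C^q\otimes\mathbb C^s$. This is a state of $qs$ bosonic modes $\beta_{it}$. For a $q\times q$ matrix $B$, the sum $E(B)$ of $B$ over the cells becomes $\sum_{ijt}B_{ij}\beta_{it}^\dagger\beta_{jt}$. Heterodyne all modes, arrange the outcomes in a $q\times s$ matrix $\zeta$, and put $\hat E=\zeta\zeta^\dagger-s$. Heterodyne moments are the antinormally ordered ones. Commuting the mode operators gives the operators whose expectations are the first two moments:
\begin{align}
\tr(B\hat E)&\ \leftrightarrow\ E(B),\nonumber\\
\tr(B\hat E)\,\tr(B'\hat E)&\ \leftrightarrow\ E(B)E(B')+E(B'B)\nonumber\\
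&\qquad\quad+s\,\tr(BB').\label{eqMoments}
\end{align}

Use $s=r$ for the memory. Use $s=1$ for a group, and call its operators $F(B)$ and its outcome $\hat F$. The estimate of $\theta$ for that probe is $\tr(\hat E\hat F)/rq$. Write $E_{ij}=E(|i\rangle\langle j|)$, and likewise $F_{ij}$. The first moment of $\tr(\hat E\hat F)$ corresponds to $\sum_{ij}E_{ij}F_{ji}=rqY$. By Eq.~(\ref{eqMoments}), the second corresponds to
\begin{multline*}
\sum_{ijkl}\big[E_{ij}E_{kl}+\delta_{li}(E_{kj}+r\delta_{kj})\big]\\
\times\big[F_{ji}F_{lk}+\delta_{kj}(F_{li}+\delta_{li})\big].
\end{multline*}
This equals $(rqY)^2$ plus three terms, which we bound in turn.

The first term is $\sum_{ijl}E_{ij}E_{jl}(F_{li}+\delta_{li})$. The relation $[E_{ij},E_{jl}]=E_{il}-\delta_{il}E_{jj}$ gives
\[
\sum_{ijl}E_{ij}E_{jl}\otimes|l\rangle\langle i|=J^2+qJ-P,
\]
which has norm at most $3rq$. The term is the sum of this operator over the $q$ cells of the group, plus its trace over one cell of dimension $q$. Its norm is thus at most $6rq^2$.

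The second term is $\sum_{ijk}(E_{kj}+r\delta_{kj})F_{ji}F_{ik}$. On $q$ symmetric cells of dimension $q$ we have $\sum_iF_{ji}F_{ik}=(2q-1)F_{jk}$. The term therefore equals $(2q-1)rq(Y+1)$, of norm at most $4rq^2$. The third term is the number $2q(P+rq)\le4rq^2$.

Dividing by $(rq)^2$, the mean squared error exceeds $\langle(Y-\theta)^2\rangle$ by at most $14/r$. The single outcome $\hat E$ serves all the probes.

The Schur transform and the purification channel take a number of gates polynomial in the number of cells, in $\log N$ and in the logarithm of the inverse error \cite{Schur,TWZ}. To pass from a symmetric state to separate modes, compute the occupation numbers and undo the preparation of the corresponding Dicke state. Each mode holds polynomially many bosons. The moments used above are therefore Gaussian integrals of polynomials of polynomially bounded degree. A Gauss-Hermite rule with polynomially many nodes replaces each heterodyne measurement by a finite one with the same moments. The whole readout thus takes ${\rm poly}(q,\log N)$ gates.

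\section{Appendix D: The state of the dual coefficients}

The training stage of \cite{RML} outputs the coefficients $\vec\alpha$ as a quantum state, using copies of $\hat K=K/\tr K$ and of $|y\rangle=\vec y/\sqrt M$. Let $\mathcal E>0$ be a known lower bound on the mean squared training error. We show that $\vec\alpha/|\vec\alpha|$ can be prepared to trace distance $\epsilon\le1$ from an expected number
\[
\tilde O\big(\kappa d/\epsilon\mathcal E^2\big)
\]
of copies, where logarithms of $1/\mathcal E$ are also suppressed. For constant $\mathcal E$ and $d=O(\log\kappa)$, this is nearly linear in $\kappa$ and $1/\epsilon$, in place of the two cubes of \cite{RML}.

Let $Q$ be the projector orthogonal to $\vec1$. Measuring $Q$ turns $\hat K$ into $\rho=Q\hat KQ+(1-Q)\hat K(1-Q)$. Take $\lambda=1/\kappa$, for which $d_\rho=2d$ is allowed. Equation (\ref{eqSystem}) gives $(1-G)Q\vec y=\vec\alpha/\gamma$, and the entries of this vector are the residuals $y_j-f(\vec x_j)$. For the subnormalized state $\sigma=Q|y\rangle\langle y|Q$, the operator $(1-G)\sigma(1-G)$ is thus proportional to the target and has trace at least $\mathcal E$.

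Apply $h=(1-J/r)/4$ to $\sigma$ and a memory. This is done by postselection, using $h=(V(h)-V(h)^\dagger)/2i$ and Appendix B. Up to an error $O(\delta)$, the memory may be taken to be $\Gamma^{\otimes r}$. Put $\Delta=J/r-G$, whose average over the memory vanishes. After the memory is traced out, $16$ times the unnormalized output is
\[
(1-G)\sigma(1-G)+\tr_{\rm mem}\big[\Delta(\sigma\otimes\Gamma^{\otimes r})\Delta\big].
\]
The second term is positive, and its trace is $\langle\Delta^2\rangle\le\langle J_1^2\rangle/r$ by independence of the registers. We have $J_1^2=k_1-(k_1-1)J_1$, and the average of $J_1$ at fixed $k_1$ is nonnegative. Hence $\langle J_1^2\rangle\le\tr\,G\le2d$.

Choose $r=\tilde O(d/\epsilon\mathcal E)$, and let $\delta$ be a small multiple of $\epsilon\mathcal E$. The normalized output is then within $\epsilon$ of the target. One attempt uses $\tilde O(\kappa r)$ copies and succeeds with probability $\Omega(\mathcal E)$, which gives the stated cost.

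\end{document}
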